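# Learning in nonatomic games: Dual averaging beyond evolutionary stability

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the trajectory of play generated by dual averaging in population games with finitely many actions and continuous payoffs. Hadikhanloo, Laraki, Mertikopoulos and Sorin proved convergence to evolutionarily stable states for strongly convex regularizers satisfying a reciprocity condition. We remove both requirements, identify the exact condition on a vanishing learning rate, and enlarge the class of limits to "irrotationally stable" states. In monotone random matching games, global irrotational stability is also necessary for convergence that is robust to vanishing payoff errors. We further show that every continuous monotone game is affine and zero-sum along the support of its coarse equilibria. If $\omega$ is the norm of this zero-sum part, dual averaging with a $K$-strongly convex regularizer and learning rate $c/\sqrt n$ converges whenever $c\omega<K$, with no Lipschitz assumption. For the Euclidean norm, this bound is optimal in every monotone random matching game.

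## 1. Introduction

Evolutionary stability is the classical sufficient condition for a population to settle at an equilibrium; see Hofbauer and Sigmund [8] and Sandholm [16] for its role in evolutionary dynamics. It has a similar role for the *dual averaging* method of Nesterov [13], or "follow the regularized leader", in which the population plays a regularized best response to its cumulative payoffs.

Our starting point is the main result of Hadikhanloo, Laraki, Mertikopoulos and Sorin on this method [7, Theorem 5.3]. They assume that the regularizer is strongly convex and satisfies a reciprocity condition, and that the learning rate obeys
$$\eta_n\searrow0,\qquad 1/\eta_n-1/\eta_{n-1}\to0. \tag{1}$$
They prove that play converges to a globally evolutionarily stable state if there is one, and converges locally to any evolutionarily stable state. This covers strictly monotone games. For general monotone games, they obtain convergence of time averages only [7, Proposition 5.2].

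**Overview of the paper.** After the definitions of Sections 2 and 3, we strengthen this theorem as follows.

*a)* Both of its conclusions hold for every regularizer, for a strictly larger class of *irrotationally stable* states, and with vanishing payoff errors (Theorem 4.1). Condition (1) is replaced by a weaker one, which is necessary (Proposition 4.1).

*b)* Every continuous monotone game has a zero-sum part with a finite norm $\omega$ (Proposition 2.1). Play converges to the equilibrium that minimizes the regularizer, under a condition on the learning rate that involves the game only through $\omega$ (Theorem 5.1). Strictness, uniqueness and Lipschitz continuity are not needed.

*c)* In monotone random matching games, neither the class of global limits in *a)* nor the Euclidean constant in *b)* can be improved (Theorem 5.2).

The energy that we use comes from Nesterov [13], Kwon and Mertikopoulos [10], Mertikopoulos and Zhou [12], and [7]. The cycling that must be excluded is familiar from zero-sum games [11]. Result *a)* is an invariance principle in the spirit of LaSalle. Its closest precedent beyond strict stability is due to Ryu, Yuan and Yin [15, Theorem 1], for unconstrained Euclidean gradient methods and saddle functions that are strictly convex in one variable.

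Behind *b)* is the fact that a decreasing learning rate acts as a vanishing Tikhonov term. The stabilizing effect of such terms is classical; see Bakushinskii and Polyak [1] and Cominetti, Peypouquet and Sorin [5]. Ryu, Yuan and Yin [15] analyze the related anchored method with steps $n^{-p}$, $p>1/2$. Cai and Zheng [3] and Chen [4] give recent last-iterate bounds for Lipschitz operators. These results are set in Euclidean or Hilbert geometry. Result *b)* allows any strongly convex regularizer and reaches the critical exponent $p=1/2$ for payoffs that are merely continuous.

## 2. Preliminaries

### 2.1. Nonatomic games

A *population game* $\mathcal G$ consists of a finite action set $\mathcal A$ and a continuous payoff map $F=(u_\alpha)_{\alpha\in\mathcal A}$ on the simplex $\mathcal X=\Delta(\mathcal A)$. It is a *random matching* game if $F(x)=Mx$ for a matrix $M$. For nonempty $\mathcal B\subseteq\mathcal A$, the *subgame* $\mathcal G_{\mathcal B}$ is the restriction of $\mathcal G$ to the face $\mathcal X_{\mathcal B}=\Delta(\mathcal B)$. We fix a norm $\|\cdot\|$ on $\mathbb R^{\mathcal A}$ and put $G=\max_{\mathcal X}\|F\|_*$ and $d=\operatorname{diam}\mathcal X$.

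### 2.2. Equilibria and stability

A state $x^*$ is an *equilibrium*, written $x^*\in\operatorname{Eq}(\mathcal G)$, if $\langle F(x^*),x-x^*\rangle\le0$ for all $x\in\mathcal X$. It is *neutrally stable* on a closed neighborhood $\mathcal U$ of $x^*$ in $\mathcal X$ if
$$\langle F(x),x-x^*\rangle\le0\quad\text{for all }x\in\mathcal U. \tag{NSS}$$
Such a state is an equilibrium. It is *evolutionarily stable* if the inequality is strict for $x\ne x^*$. The word *globally* means that $\mathcal U=\mathcal X$.

A *coarse equilibrium* is a probability measure $\pi$ on $\mathcal X$ such that
$$\int\langle F(x),z-x\rangle\,d\pi(x)\le0\quad\text{for all }z\in\mathcal X. \tag{CE}$$
These are the coarse correlated Wardrop equilibria of Koessler, Scarsini and Tomala [9]; see also [17]. They form a closed convex set $\Pi(\mathcal G)$, which contains the Dirac mass at each equilibrium. We write $\bar\pi$ for the mean of $\pi$.

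**Definition 2.1.** A state $x^*$ is *irrotationally stable* if it satisfies (NSS) on some $\mathcal U$ and, for every $\mathcal B\supseteq\operatorname{supp}x^*$ and every $\pi\in\Pi(\mathcal G_{\mathcal B})$ supported in $\mathcal U$,
$$\bar\pi=x^*, \tag{I1}$$
$$\langle F(x),x'-x\rangle=0\quad\text{for all }x,x'\in\operatorname{supp}\pi. \tag{I2}$$

An evolutionarily stable state is irrotationally stable with the same $\mathcal U$. Indeed, (CE) with $z=x^*$ forces $\pi$ to be the Dirac mass at $x^*$. Example 2.1 below shows that the converse fails.

### 2.3. Classes of games

The game is *monotone* if $\langle F(x)-F(x'),x-x'\rangle\le0$ for all $x,x'$. In that case, $\operatorname{Eq}(\mathcal G)$ is nonempty, compact and convex, and it equals the set of globally neutrally stable states [7, Section 2].

Let $Z$ be the closure of the union of the supports of all $\pi\in\Pi(\mathcal G)$, and let $V=\operatorname{span}(Z-Z)$. Taking a countable mixture gives a coarse equilibrium whose support is exactly $Z$.

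**Proposition 2.1.** *Let $\mathcal G$ be monotone.*

*(a) Every $\pi\in\Pi(\mathcal G)$ has $\bar\pi\in\operatorname{Eq}(\mathcal G)$.*

*(b) There is a skew-symmetric bilinear form $\Omega$ on $V$ such that*
$$\langle F(x),v\rangle=\Omega(x-x^*,v)\quad\text{for all }x\in\operatorname{conv}Z,\ v\in V,\ x^*\in\operatorname{Eq}(\mathcal G). \tag{2}$$

Part (a) is the usual argument for time averages. Part (b) is a static analogue of the affine behavior of contraction semigroups on their limit sets, found by Dafermos and Slemrod [6].

*Proof.* For (a), monotonicity gives $\langle F(z),z-\bar\pi\rangle\le\int\langle F(x),z-x\rangle\,d\pi\le0$ for every $z$.

For (b), take $\pi\in\Pi(\mathcal G)$ with support $Z$. By (CE),
$$\iint\langle F(x)-F(x'),x-x'\rangle\,d\pi\,d\pi=2\int\langle F(x),x-\bar\pi\rangle\,d\pi\ge0.$$
The first integrand is continuous and nonpositive, so it vanishes on $Z\times Z$.

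Fix $x^*\in\operatorname{Eq}(\mathcal G)\subseteq Z$ and put $g(x,x')=\langle F(x),x'-x^*\rangle$. By (NSS) and (CE), $g(x,x)=0$ on $Z$. Expanding the vanishing integrand then gives $g(x,x')=-g(x',x)$ on $Z\times Z$.

Choose $x_i\in Z$ such that the vectors $v_i=x_i-x^*$ form a basis of $V$, and define $\Omega(v_i,v_j)=g(x_i,x_j)$. For $x=x^*+\sum_i\lambda_iv_i\in Z$,
$$\langle F(x),v_j\rangle=-g(x_j,x)=-\sum_i\lambda_i\,g(x_j,x_i)=\Omega(x-x^*,v_j).$$
This is (2) on $Z$. It implies $\Omega(x-x',v)=\langle F(x)-F(x'),v\rangle$ for $x,x'\in Z$, so $\Omega$ does not depend on $x^*$.

Now let $y$ lie in the relative interior of $\operatorname{conv}Z$. For $x\in Z$,
$$\langle F(y),y-x\rangle\le\langle F(x),y-x\rangle=\Omega(x-x^*,y-x)=\Omega(y-x^*,y-x).$$
Thus the linear form $\langle F(y),\cdot\rangle-\Omega(y-x^*,\cdot)$ is nonpositive on $y-\operatorname{conv}Z$. This set is a neighborhood of $0$ in $V$, so the form vanishes on $V$. Continuity completes the proof. ∎

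The *rotation modulus* of a monotone game is
$$\omega=\omega(\mathcal G)=\max\{\Omega(v,v'):v,v'\in V,\ \|v\|\le1,\ \|v'\|\le1\}.$$
It is always finite, and by (2) it is at most any Lipschitz constant of $F$. Proposition 2.1 also shows that an equilibrium $x^*$ of a monotone game is globally irrotationally stable if and only if
$$\operatorname{Eq}(\mathcal G_{\mathcal B})=\{x^*\}\ \text{ and }\ \omega(\mathcal G_{\mathcal B})=0\quad\text{for all }\mathcal B\supseteq\operatorname{supp}x^*. \tag{3}$$

**Example 2.1.** Let $F(x)=(M_0-qq^\top)x$, where $M_0$ is the zero-sum Rock–Paper–Scissors matrix and $q=(1,-1,0)$. This game is monotone, and its only equilibrium is the barycenter $x^*$. Since $\langle F(x),x-x^*\rangle=-(x_1-x_2)^2$, it has no evolutionarily stable state. However, $Z\subseteq\{x_1=x_2\}$, so $\dim V\le1$ and $\Omega=0$. Hence $x^*$ is globally irrotationally stable. ◊

**Example 2.2.** Let $F=\nabla f$ with $f$ concave and $C^1$, as in congestion games with continuous nondecreasing costs. For $x\in Z$ and $x^*\in\operatorname{Eq}(\mathcal G)$, we have $f(x^*)-f(x)\le\langle F(x),x^*-x\rangle=0$. Thus $x$ is itself an equilibrium, and (2) with base point $x$ gives $F(x)\perp V$. Hence $\omega=0$. ◊

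### 2.4. Regularization

A *regularizer* is a continuous, strictly convex function $h:\mathcal X\to\mathbb R$. Its *choice map* is $Q(y)=\arg\max_{x\in\mathcal X}\{\langle y,x\rangle-h(x)\}$. We put $H=\max h-\min h$ and, for $t\in[0,d]$,
$$\rho(t)=\min\Big\{h(x)+h(x')-2h\big(\tfrac{x+x'}2\big):x,x'\in\mathcal X,\ \|x-x'\|\ge t\Big\}.$$
The function $\rho$ is nondecreasing, and it is positive for $t>0$ by compactness. The regularizer is *$K$-strongly convex* if, for all $x,x'\in\mathcal X$ and $\lambda\in[0,1]$,
$$h((1-\lambda)x'+\lambda x)\le(1-\lambda)h(x')+\lambda h(x)-\tfrac K2\lambda(1-\lambda)\|x-x'\|^2. \tag{StrCvx}$$

## 3. Dynamics

**Dual averaging.** Fix an initial score $S_0\in\mathbb R^{\mathcal A}$, a positive nonincreasing learning rate $(\eta_n)_{n\ge0}$, and payoff errors $b_n\in\mathbb R^{\mathcal A}$. A *run* starts at $X_1=Q(\eta_0S_0)$ and continues by
$$S_n=S_{n-1}+F(X_n)+b_n,\qquad X_{n+1}=Q(\eta_nS_n). \tag{DA}$$
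The process in [7] is the case $b_n=0$. A run restarted at any time is again a run.

**Learning rates.** Write $\beta_n=1/\eta_n$ and $\delta_n=\beta_n-\beta_{n-1}\ge0$. We replace (1) by
$$\eta_n\searrow0,\qquad \beta_{n+\lceil\beta_n\rceil}/\beta_n\to1. \tag{Slow}$$
This is a discrete form of Beurling's slow variation [2, Section 2.11]. It follows from (1), because $\beta_{n+\lceil\beta_n\rceil}-\beta_n\le\lceil\beta_n\rceil\sup_{k>n}\delta_k$. It is strictly weaker, as $\beta_n=\lceil\sqrt{n+1}\,\rceil$ shows.

For $\kappa\in(0,1]$, a run is *$\kappa$-slow* if, for all $n$,
$$\eta_n\le\kappa,\qquad\|b_n\|_*\le\kappa,\qquad\beta_{n+\lceil\beta_n\rceil}\le(1+\kappa)\beta_n.$$
In particular, an error-free run is $\kappa$-slow if $\max\{\eta_n,\delta_n\}\le\kappa/2$ throughout.

**The energy.** As in [7], we use the rescaled Fenchel coupling
$$E_n(z)=\langle S_n,X_{n+1}-z\rangle-\beta_n[h(X_{n+1})-h(z)]\ge0,\qquad z\in\mathcal X. \tag{4}$$
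We also need the score deficits $D_{n,\alpha}=\max_\gamma S_{n,\gamma}-S_{n,\alpha}\ge0$. The following facts are proved in Appendix A.

**Lemma 1.** *For every run and every $z\in\mathcal X$,*
$$E_n(z)=E_{n-1}(z)+\langle F(X_n)+b_n,X_n-z\rangle+\delta_n[h(z)-h(X_{n+1})]+R_n, \tag{5}$$
*where $R_n=\langle F(X_n)+b_n,X_{n+1}-X_n\rangle-E_{n-1}(X_{n+1})$. Moreover,*
$$E_n(z)\ge\beta_n\,\rho(\|X_{n+1}-z\|), \tag{6}$$
$$|E_n(z)-\langle D_n,z\rangle|\le\beta_nH. \tag{7}$$
*Under (StrCvx), $Q$ is $(1/K)$-Lipschitz and*
$$E_n(z)\ge\tfrac K2\beta_n\|X_{n+1}-z\|^2. \tag{8}$$

## 4. Analysis and results for stable states

### 4.1. Convergence

Our first theorem contains both parts of [7, Theorem 5.3].

**Theorem 4.1.** *Let $h$ be any regularizer, and consider runs of (DA) that satisfy (Slow) and $b_n\to0$.*

*(a) If $x^*$ is globally irrotationally stable, then $X_n\to x^*$ from every initial score.*

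*(b) If $x^*$ is irrotationally stable, there are $\kappa>0$ and a neighborhood $\mathcal U_0$ of $x^*$ such that $X_n\to x^*$ whenever the run is $\kappa$-slow and $X_1\in\mathcal U_0$.*

For the proof, fix $x^*$ and $\mathcal U$ as in Definition 2.1, and write $E_n=E_n(x^*)$ and $\Phi_n=E_n/\beta_n$. If $\mathcal U=\mathcal X$, set $r=\infty$. Otherwise, use (6) to choose $r\in(0,\infty)$ such that $\Phi_n\le2r$ implies $X_{n+1}\in\mathcal U$ in every run.

Scores may be unbounded, so we measure time in units that grow with the energy. The *scale* of a run is $\sigma=\lceil E_0+\beta_0\rceil$. A $\kappa$-slow run has $\beta_0\ge1$, and hence
$$\sigma\le2\beta_0(1+\Phi_0). \tag{9}$$
We need two lemmas. The first says that the energy can barely increase on this time scale. The second says that almost all of it is lost.

**Lemma 2.** *There is a function $\mu$, with $\mu(\kappa)\to0$ as $\kappa\to0$, such that every $\kappa$-slow run satisfies, for all $n$ and $z$,*
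$$\beta_n-\beta_0\le\mu(\kappa)(n+\beta_0), \tag{10}$$
$$E_n(z)\le E_0(z)+\sum_{k=1}^n\langle F(X_k),X_k-z\rangle+\mu(\kappa)(n+\beta_0). \tag{11}$$
*Given $T,\varepsilon>0$, if $\kappa$ is small enough, every $\kappa$-slow run with $\Phi_0\le r$ also satisfies*
$$X_{n+1}\in\mathcal U,\quad E_n\le E_0+\varepsilon\sigma,\quad\beta_n\le\beta_0+\varepsilon\sigma\qquad(0\le n\le T\sigma). \tag{12}$$

**Lemma 3.** *For every $\varepsilon>0$, there are $T$ and $\kappa$ such that every $\kappa$-slow run with $\Phi_0\le r$ has $E_n\le\varepsilon\sigma$ for some $1\le n\le T\sigma$.*

*Proof of Lemma 2.* Put $n_0=0$ and $n_{i+1}=n_i+\lceil\beta_{n_i}\rceil$. Then $\beta_{n_{i+1}}-\beta_{n_i}\le\kappa(n_{i+1}-n_i)$, so $\beta_{n_i}\le\beta_0+\kappa n_i$. For $n_i\le n<n_{i+1}$, it follows that
$$\beta_n\le(1+\kappa)(\beta_0+\kappa n)\le\beta_0+2\kappa(n+\beta_0).$$
Now sum (5). The terms with $\delta_k$ contribute at most $H(\beta_n-\beta_0)$, and $\langle b_k,X_k-z\rangle\le\kappa d$. By (6),
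$$R_k\le\sup_{0\le t\le d}\{(G+1)t-\rho(t)/\kappa\},$$
and this supremum tends to $0$ with $\kappa$. This proves (10) and (11).

For (12), we may decrease $\varepsilon$ so that $2\varepsilon(1+r)\le r$ when $r<\infty$. Take $\kappa$ with $\mu(\kappa)(T+1)\le\varepsilon$. The bound on $\beta_n$ follows from (10). If $X_1,\dots,X_n\in\mathcal U$, then (11) and (NSS) give $E_n\le E_0+\varepsilon\sigma$. By (9), $\Phi_n\le\Phi_0+2\varepsilon(1+\Phi_0)\le2r$, so $X_{n+1}\in\mathcal U$. Induction on $n$ finishes the proof. ∎

*Proof of Lemma 3.* Suppose that the statement fails for some $\varepsilon$. For each $j$, there is then a $(1/j)$-slow run with $\Phi_0\le r$ and $E_n>\varepsilon\sigma$ for $1\le n\le j\sigma$.

Consider any sequence of runs indexed by $j$, each equipped with a positive integer $\sigma=\sigma_j$. Call it a *plateau* if:

- run $j$ is $\kappa_j$-slow with $\kappa_j\to0$, and it has $E_0+\beta_0\le3\sigma$;
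- for each $T$ and all large $j$, we have $X_{n+1}\in\mathcal U$ for $0\le n\le T\sigma$ and $E_n\ge\varepsilon\sigma$ for $1\le n\le T\sigma$.

Necessarily $\sigma_j\to\infty$. By Lemma 2, the runs above form a plateau with their own scales. For an integer $T\ge1$, let $\pi_{j,T}$ be the empirical distribution of $X_1,\dots,X_{T\sigma}$ in run $j$.

**Step 1: Every plateau produces coarse equilibria of a subgame.** Pass to a subsequence along which $\pi_{j,T}$ converges weakly to some $\pi_T$ for each $T$, and each $D_{0,\alpha}/\sigma$ converges in $[0,\infty]$. Let $\mathcal B$ be the set of actions for which the latter limit is finite. By (7),
$$\langle D_0,x^*\rangle\le3(1+H)\sigma, \tag{13}$$
so $\operatorname{supp}x^*\subseteq\mathcal B$.

Fix $T$ and let $n<T\sigma$. Since $E_n(X_{n+1})=0$, (7) and (10) give $\langle D_n,X_{n+1}\rangle=O(T\sigma)$. Also $\|D_n-D_0\|_\infty\le2\|S_n-S_0\|_\infty=O(T\sigma)$. Hence $\langle D_0,X_{n+1}\rangle=O(T\sigma)$. For $\alpha\notin\mathcal B$, this forces $X_{n+1,\alpha}\to0$ as $j\to\infty$, uniformly in $n<T\sigma$. Thus $\pi_T$ is supported in $\mathcal X_{\mathcal B}\cap\mathcal U$.

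For $z\in\mathcal X_{\mathcal B}$, (7) gives $E_0(z)\le C\sigma$, with $C$ independent of $j$ and $z$. Apply (11) with $n=T\sigma$, divide by $T\sigma$, and let $j\to\infty$. This gives
$$\int\langle F(x),z-x\rangle\,d\pi_T\le C/T.$$
Every accumulation point of $\pi_T$ as $T\to\infty$ therefore lies in $\Pi(\mathcal G_{\mathcal B})$ and is supported in $\mathcal U$. By (I1), $\bar\pi_T\to x^*$.

**Step 2: A plateau without rotation.** Apply Step 1 to the original plateau. Let $Z'$ be the closure of the union of the supports of those measures in $\Pi(\mathcal G_{\mathcal B})$ that are supported in $\mathcal U$. This family of measures is convex and contains the Dirac mass at $x^*$. Applying (I2) to mixtures gives
$$\langle F(x),x'-x^*\rangle=0\quad\text{for all }x,x'\in Z'. \tag{14}$$
Step 1 also gives $\int\operatorname{dist}(x,Z')\,d\pi_T\to0$.

For each integer $i\ge1$, choose a multiple $T$ of $i$ for which this integral is less than $1/i^2$. Then choose $j\ge i$ so large that the same bound holds for $\pi_{j,T}$, the plateau conditions hold up to time $T\sigma$, and $E_n+\beta_n\le3\sigma$ for $n\le T\sigma$. The last requirement can be met by (12).

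Split $\{1,\dots,T\sigma\}$ into consecutive blocks of length $i\sigma$. One block $\{m+1,\dots,m+i\sigma\}$ satisfies
$$\sum_{k=m+1}^{m+i\sigma}\operatorname{dist}(X_k,Z')\le\sigma/i.$$
Restart run $j$ at time $m$, keeping the same $\sigma$. The resulting runs, indexed by $i$, form a new plateau. Apply Step 1 to it, possibly with a different set $\mathcal B$. We obtain a plateau for which every $\pi_T$ is supported in $Z'$ and $\bar\pi_T\to x^*$.

**Step 3: Contradiction.** Work with this last plateau, indexed again by $j$, and fix $T$. By (4) and (10), uniformly for $0\le n<T\sigma$ as $j\to\infty$,
$$E_n=\langle S_0,X_{n+1}-x^*\rangle-\beta_0[h(X_{n+1})-h(x^*)]+\sum_{k=1}^n\langle F(X_k),X_{n+1}-x^*\rangle+o(\sigma).$$
Average over $n$ and write $\bar x=\bar\pi_{j,T}$. The left side has average at least $\varepsilon\sigma-o(\sigma)$. By (13), the first term on the right has average
$$\langle D_0,x^*-\bar x\rangle\le\sum_{\alpha\in\operatorname{supp}x^*}D_{0,\alpha}|x^*_\alpha-\bar x_\alpha|\le C'\sigma\|\bar x-x^*\|,$$
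with $C'$ independent of $j$ and $T$. By Jensen's inequality, the second term has average at most $3\sigma|h(\bar x)-h(x^*)|$. The third has average at most
$$T\sigma\iint|\langle F(x),x'-x^*\rangle|\,d\pi_{j,T}(x)\,d\pi_{j,T}(x'),$$
which is $o(\sigma)$ by (14). Dividing by $\sigma$ and letting $j\to\infty$ gives
$$\varepsilon\le C'\|\bar\pi_T-x^*\|+3|h(\bar\pi_T)-h(x^*)|.$$
The right side tends to $0$ as $T\to\infty$, a contradiction. ∎

*Proof of Theorem 4.1.* Let $\varepsilon\in(0,1/4]$, with $2\varepsilon(1+r)\le r$ if $r<\infty$. Take $T$ from Lemma 3, and take $\kappa(\varepsilon)$ small enough for both lemmas. By (9), every $\kappa(\varepsilon)$-slow run with $\Phi_0\le r$ has a time $n_1\ge1$ such that
$$\Phi_{n_1}\le2\varepsilon(1+\Phi_0)\le r,\qquad\max_{n\le n_1}\Phi_n\le\Phi_0+2\varepsilon(1+\Phi_0).$$
Restarting repeatedly gives times $n_1<n_2<\cdots$ with $\Phi_{n_i}\le r$ and $\limsup_i\Phi_{n_i}\le2\varepsilon/(1-2\varepsilon)\le4\varepsilon$. The bound between these times then yields
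$$\limsup_n\Phi_n\le8\varepsilon. \tag{15}$$

**Global case.** For each $\varepsilon$, a sufficiently late tail of the run is $\kappa(\varepsilon)$-slow. Since $r=\infty$, (15) applies to that tail. Hence $\Phi_n\to0$, and $X_n\to x^*$ by (6).

**Local case.** If $X_1$ is close to $x^*$, then $z=2X_1-x^*$ belongs to $\mathcal X$, and
$$\Phi_0\le\frac{E_0(x^*)+E_0(z)}{\beta_0}=h(x^*)+h(z)-2h(X_1).$$
So $\Phi_0\le r$ whenever $X_1$ lies in a suitable neighborhood $\mathcal U_0$. (This is the known fact that reciprocity is automatic on polytopes; cf. Pauwels [14].)

Fix one admissible $\varepsilon_0$ and put $\kappa=\kappa(\varepsilon_0)$. A $\kappa$-slow run with $X_1\in\mathcal U_0$ has $\Phi_n\le r$ infinitely often. Restarting at a sufficiently late such time gives (15) for any smaller $\varepsilon$. Again $X_n\to x^*$. ∎

### 4.2. Necessity of the condition on the learning rate

Among nonincreasing vanishing rates, (Slow) cannot be weakened, even in strictly monotone games.

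**Proposition 4.1.** *Let $h(x)=\frac12\|x\|_2^2$, and let $x^*$ be an interior equilibrium other than the barycenter of $\mathcal X$. If some run with $\eta_n\searrow0$ and $b_n\to0$ converges to $x^*$, then (Slow) holds.*

*Proof.* Let $s_n$ be the orthogonal projection of $S_n$ onto the vectors with zero coordinate sum. For large $n$, the state $X_{n+1}$ is interior and equals the barycenter plus $\eta_ns_n$. Thus $\|s_n\|_2\sim a\beta_n$ for some $a>0$.

All coordinates of $F(x^*)$ are equal, so $s_n-s_{n-1}\to0$. Consequently $\|s_{n+\lceil\beta_n\rceil}\|_2=\|s_n\|_2+o(\beta_n)$, which gives (Slow). ∎

For instance, the doubling schedule $\beta_n=2^{\lfloor\log_4(n+1)\rfloor}$ prevents convergence to such a state, although $n\eta_n\to\infty$.

## 5. Analysis and results for monotone games

### 5.1. Convergence in the presence of rotation

We now allow several equilibria and a positive rotation modulus.

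**Theorem 5.1.** *Let $\mathcal G$ be monotone, let $h$ be $K$-strongly convex, and let $b_n=0$. Suppose that $\delta_n$ is nonincreasing and tends to $0$, and that*
$$\liminf_{n\to\infty}\Big(\frac1{\eta_n^2}-\frac1{\eta_{n-1}^2}\Big)>\frac{\omega^2}{K^2}. \tag{16}$$
*Then, from every initial score, $X_n$ converges to $x^*=\arg\min\{h(x):x\in\operatorname{Eq}(\mathcal G)\}$.*

**Corollary 5.1.** *For $\eta_n=c/(n+1)^p$, this conclusion holds if $1/2<p<1$, or if $p=1/2$ and $c\omega<K$. In particular, in games with a concave potential it holds for $p=1/2$ and every $c>0$.*

The hypotheses imply $\beta_n\to\infty$ and $\beta_n=o(n)$. By (8), $R_n\le\eta_{n-1}G^2/(2K)$. Summing (5) therefore shows that every accumulation point of the empirical distributions of play is a coarse equilibrium. So, for every continuous $f$,
$$\limsup_n\frac1n\sum_{k=1}^nf(X_k)\le\max_{\pi\in\Pi(\mathcal G)}\int f\,d\pi. \tag{17}$$

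Call a sequence $(a_n)$ *nonpositive on average* if $\limsup_n\frac1n\sum_{k\le n}a_k\le0$. The next two lemmas bound the last two terms of (5) in this sense. The second one takes the place of a Lipschitz assumption.

**Lemma 4.** *The sequence $a_n=h(x^*)-h(X_{n+1})+\frac K2\|X_n-x^*\|^2$ is nonpositive on average.*

**Lemma 5.** *The sequence $a'_n=\beta_{n-1}R_n-\frac{\omega^2}{2K}\|X_n-x^*\|^2$ is nonpositive on average.*

*Proof of Lemma 4.* Let $\pi\in\Pi(\mathcal G)$ and $\lambda\in(0,1)$. The state $(1-\lambda)x^*+\lambda\bar\pi$ is an equilibrium. By the minimality of $x^*$, Jensen's inequality and (StrCvx),
$$h(x^*)\le(1-\lambda)h(x^*)+\lambda\int h\,d\pi-\tfrac K2\lambda(1-\lambda)\int\|x-x^*\|^2\,d\pi.$$
Rearrange, divide by $\lambda$, and let $\lambda\to0$. This gives
$$\int\big[h(x^*)-h(x)+\tfrac K2\|x-x^*\|^2\big]\,d\pi\le0.$$
Now apply (17). Replacing $h(X_k)$ by $h(X_{k+1})$ changes the partial sums by at most $H$. ∎

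*Proof of Lemma 5.* Put $\Delta_n=X_{n+1}-X_n$. We have
$$\eta_nS_n-\eta_{n-1}S_{n-1}=\eta_n\big[F(X_n)-\delta_n\eta_{n-1}S_{n-1}\big].$$
The bracket is bounded, because $\|S_{n-1}\|_*\le\|S_0\|_*+(n-1)G$ and $(n-1)\delta_n\le\beta_{n-1}$. Since $Q$ is Lipschitz,
$$\sup_n\beta_{n-1}\|\Delta_n\|<\infty. \tag{18}$$

Next we separate the part of the payoff that acts along $V$. By duality,
$$\varphi(x):=\max_{v\in V,\ \|v\|\le1}\langle F(x),v\rangle=\min_{\xi\in V^\perp}\|F(x)-\xi\|_*.$$
The function $\varphi$ is continuous and at most $G$. By (2), $\varphi(x)\le\omega\|x-x^*\|$ on $Z$.

Fix $\varepsilon>0$. Each point of $\mathcal X$ has a neighborhood on which $\|F-\xi\|_*\le\varphi+\varepsilon$ for a constant $\xi\in V^\perp$. A finite Lipschitz partition of unity then gives a Lipschitz map $N:\mathcal X\to V^\perp$ with $\|F-N\|_*\le\varphi+\varepsilon$ everywhere. By (8) and Young's inequality,
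$$\begin{aligned}\beta_{n-1}R_n&\le\beta_{n-1}\langle F(X_n),\Delta_n\rangle-\tfrac K2\beta_{n-1}^2\|\Delta_n\|^2\\&\le\frac{(\varphi(X_n)+\varepsilon)^2}{2K}+\beta_{n-1}\langle N(X_n),\Delta_n\rangle.\end{aligned} \tag{19}$$

We claim that the averages of the last term tend to $0$. With $\psi(x)=\langle N(x),x-x^*\rangle$,
$$\langle N(X_n),\Delta_n\rangle=\psi(X_{n+1})-\psi(X_n)-\langle N(X_{n+1})-N(X_n),X_{n+1}-x^*\rangle.$$
Summation by parts gives
$$\Big|\sum_{k=1}^n\beta_{k-1}[\psi(X_{k+1})-\psi(X_k)]\Big|\le2\beta_{n-1}\max|\psi|=o(n).$$
Since $N$ takes values in $V^\perp$ and $Z-x^*\subseteq V$, (18) gives
$$\beta_{n-1}\big|\langle N(X_{n+1})-N(X_n),X_{n+1}-x^*\rangle\big|\le C_\varepsilon\operatorname{dist}(X_{n+1},Z).$$
The averages of these distances tend to $0$ by (17), which proves the claim.

Finally, (17) and (19) show that the upper limit of the averages of $a'_n$ is at most
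$$\max_{x\in Z}\frac{(\varphi(x)+\varepsilon)^2-\omega^2\|x-x^*\|^2}{2K}\le\frac{2G\varepsilon+\varepsilon^2}{2K}.$$
Let $\varepsilon\to0$. ∎

*Proof of Theorem 5.1.* We have $\beta_n^2-\beta_{n-1}^2=2\beta_{n-1}\delta_n+\delta_n^2$ and $\delta_n\to0$. By (16), there are $\theta\in(0,1)$ and $C>0$ such that, for all large $n$,
$$\omega^2\eta_{n-1}\le(1+\theta)K^2\delta_n,\qquad\eta_{n-1}\le C\delta_n.$$
After restarting the run, these inequalities hold for all $n\ge1$.

Write $E_n=E_n(x^*)$. Using (5) and (NSS), and then (8), we obtain
$$\begin{aligned}E_n&\le E_{n-1}+\Big(\frac{\omega^2\eta_{n-1}}{2K}-\frac{K\delta_n}2\Big)\|X_n-x^*\|^2+\delta_na_n+\eta_{n-1}a'_n\\&\le\Big(1+\frac{\theta\delta_n}{\beta_{n-1}}\Big)E_{n-1}+\delta_na_n+\eta_{n-1}a'_n.\end{aligned}$$
With $P_n=\prod_{k=1}^n(1+\theta\delta_k/\beta_{k-1})$, it follows that
$$\frac{E_n}{P_n}\le E_0+\sum_{k=1}^n\frac{\delta_k}{P_k}a_k+\sum_{k=1}^n\frac{\eta_{k-1}}{P_k}a'_k. \tag{20}$$

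Put $B_n=\beta_n/P_n$. Then
$$B_n-B_{n-1}=(1-\theta)\frac{\delta_n}{P_n}=(1-\theta)B_n\frac{\delta_n}{\beta_n}.$$
Since $\beta_n\to\infty$, the series $\sum\delta_n/\beta_n$ diverges. Hence $B_n\to\infty$.

Fix $\varepsilon>0$. By Lemmas 4 and 5, the partial sums of $a_k-\varepsilon$ and of $a'_k-\varepsilon$ are bounded above. Both sequences of weights in (20) are positive and nonincreasing. Abel summation therefore gives
$$\frac{E_n}{P_n}\le C_\varepsilon+\varepsilon\sum_{k=1}^n\frac{\delta_k+\eta_{k-1}}{P_k}\le C_\varepsilon+\frac{\varepsilon(1+C)}{1-\theta}B_n.$$
Divide by $B_n$, let $n\to\infty$, and then let $\varepsilon\to0$. We get $E_n/\beta_n\to0$, so $X_n\to x^*$ by (8). ∎

### 5.2. Converses: the case of random matching

**Theorem 5.2.** *Let $\mathcal G$ be a monotone random matching game, and use the Euclidean norm.*

*(a) Suppose $\omega>0$. For every $K>0$, there are a $K$-strongly convex regularizer and an error-free run with $\eta_n=K/(\omega\sqrt{n+1})$ that stays at a positive distance from $\operatorname{Eq}(\mathcal G)$.*

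*(b) An equilibrium $x^*$ is globally irrotationally stable if and only if, for every regularizer, every run satisfying (Slow) and $b_n\to0$ converges to $x^*$.*

The learning rate in (a) gives equality in (16). So in each such game the inequality must be strict, and $\omega$ cannot be replaced by a smaller number.

*Proof.* **Part (a).** Let $x^*$ be the mean of a coarse equilibrium with support $Z$. It is an equilibrium and lies in the relative interior of $\operatorname{conv}Z$. On $V$ we have $\Omega(v,v')=\langle Mv,v'\rangle$. The normal form of skew-symmetric operators provides a plane $W\subseteq V$ and a quarter-turn $J$ of $W$ such that
$$Mw-\omega Jw\perp W\ \text{ for all }w\in W,\qquad x^*+w\in\mathcal X\ \text{ for all small }w\in W. \tag{21}$$
The rest of the construction uses only (21) and the fact that $x^*$ is an equilibrium. Together these imply $F(x^*)\perp W$.

Take
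$$h(x)=\tfrac K2\|x-x^*\|^2+\operatorname{dist}(x-x^*,W).$$
Choose a small nonzero $w_0\in W$, and define $v_n=Jw_n/\sqrt{n+1}$ and $w_{n+1}=w_n+v_n$. Then $\|w_n\|=\sqrt{n+1}\,\|w_0\|$ and $\|v_n\|=\|w_0\|$. We claim that
$$S_n=nF(x^*)+Mw_n,\qquad X_{n+1}=x^*+v_n$$
is a run.

First, $S_{n+1}-S_n=F(x^*)+Mv_n=F(X_{n+1})$. Second, $\eta_nMw_n=Kv_n+\xi_n$, where $\xi_n\perp W$ and $\|\xi_n\|\le K\|M\|\|w_0\|/\omega\le1$ for small $w_0$. So $\eta_nMw_n$ is a subgradient of $h$ at $x^*+v_n$. This point also maximizes $\langle F(x^*),\cdot\rangle$ on $\mathcal X$. Hence it equals $Q(\eta_nS_n)$, which proves the claim.

The run stays on a circle around $x^*$. No point $x=x^*+v$ of this circle is an equilibrium, because $x+Jv\in\mathcal X$ and $\langle F(x),Jv\rangle=\omega\|v\|^2>0$.

**Part (b).** Sufficiency is Theorem 4.1. Suppose that (3) fails.

*Case 1: Every subgame in (3) has $x^*$ as its only equilibrium.* Then one of them has a positive rotation modulus, and all its coarse equilibria have mean $x^*$. As above, we obtain (21) with that modulus. The construction in (a) gives a run that satisfies (Slow) and does not converge to $x^*$.

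*Case 2: Some subgame $\mathcal G_{\mathcal B}$ in (3) has another equilibrium $x'=x^*+v$.* Shrink $\mathcal B$ to $\operatorname{supp}x^*\cup\operatorname{supp}x'$. The segment $[x^*,x']$ consists of equilibria of $\mathcal G_{\mathcal B}$. At each point $x$ of it, all actions in $\mathcal B$ therefore earn a common payoff $\bar u(x)$.

Take $h(x)=\frac12\|x-x^*\|^2$, $\beta_n=\sqrt{n+1}$ and $S_0=0$, and put
$$\tau_n=\sum_{j\ge1}\max\{0,\ 2^j-|n-4^j|/j\}.$$
The summands have disjoint supports, whose union has density zero. Moreover, $\tau_0=0$, $0\le\tau_n\le\beta_n$, $\tau_n-\tau_{n-1}\to0$ and $\limsup_n\tau_n/\beta_n=1$. The states $X_{n+1}=x^*+(\tau_n/\beta_n)v$ thus do not converge to $x^*$. It remains to realize them as a run.

The numbers $g_n=\max_\alpha u_\alpha(X_n)-\bar u(X_n)\ge0$ are bounded and vanish when $X_n=x^*$. Hence
$$\varepsilon_n:=\sup_{m\ge n}\frac1m\sum_{k\le m}g_k\searrow0,\qquad\sum_{k\le n}\varepsilon_k\ge n\varepsilon_n\ge\sum_{k\le n}g_k.$$
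Set $b_{n,\alpha}=(\tau_n-\tau_{n-1})v_\alpha$ for $\alpha\in\mathcal B$, and $b_{n,\alpha}=-\varepsilon_n$ otherwise. Then $b_n\to0$.

With these errors, the coordinates of $S_n-\tau_nv$ equal $\sum_{k\le n}\bar u(X_k)$ on $\mathcal B$ and are no larger outside $\mathcal B$. Since $\nabla h(X_{n+1})=\eta_n\tau_nv$ and $X_{n+1}\in\mathcal X_{\mathcal B}$, this is the optimality condition for $X_{n+1}=Q(\eta_nS_n)$. ∎

## 6. Extensions and concluding remarks

### 6.1. Several populations

The proofs of Proposition 2.1 and Theorem 5.1 apply to any compact convex state space in finite dimension. The proof of Theorem 4.1 applies to products of simplices, with the deficits $D_n$ computed separately in each population.

For example, let $F=(\nabla_1L,-\nabla_2L)$, where $L(x_1,x_2)$ is $C^1$, strictly concave in $x_1$ and convex in $x_2$. If $x^*$ is a saddle point and $x\in Z$, then
$$0=\langle F(x),x^*-x\rangle\ge L(x_1^*,x_2)-L(x_1,x_2^*)\ge0.$$
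So $x_1=x_1^*$ and $x_2$ minimizes $L(x_1^*,\cdot)$. It follows that $\langle F(x),x'-x\rangle=0$ on $Z\times Z$, that is, $\omega=0$. Corollary 5.1 then applies with $p=1/2$ and every $c$. If the saddle point is unique and interior, Theorem 4.1 applies as well. This is a constrained, non-Euclidean counterpart of the deterministic case of [15, Theorem 1].

### 6.2. Remaining questions

The converses in Theorem 5.2 concern random matching and allow the regularizer to depend on the game. Part (b) also uses vanishing payoff errors. We do not determine the exact convergence range for each nonlinear game or each fixed regularizer. The compactness arguments also give no rate of convergence.

## Appendix A. Properties of choice maps and the energy

*Proof of Lemma 1.* By (4),
$$E_{n-1}(z)-E_{n-1}(X_{n+1})=\langle S_{n-1},X_{n+1}-z\rangle-\beta_{n-1}[h(X_{n+1})-h(z)].$$
Subtracting this from the definition of $E_n(z)$ gives (5).

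For $m=(z+X_{n+1})/2$, we have
$$E_n(z)-2E_n(m)=\beta_n[h(z)+h(X_{n+1})-2h(m)].$$
Since $E_n(m)\ge0$, this proves (6).

Inequality (7) follows by comparing
$$E_n(z)=\max_{x\in\mathcal X}\{\langle S_n,x-z\rangle-\beta_n[h(x)-h(z)]\}\quad\text{with}\quad\langle D_n,z\rangle=\max_{x\in\mathcal X}\langle S_n,x-z\rangle.$$

Finally, assume (StrCvx) and let $x=Q(y)$. Compare $x$ with $x+\lambda(z-x)$ in the definition of $Q$, divide by $\lambda$, and let $\lambda\to0$. This gives the standard bound
$$h(z)-h(x)-\langle y,z-x\rangle\ge\tfrac K2\|z-x\|^2,$$
and hence (8). Take $z=Q(y')$ and add the same bound with $y$ and $y'$ exchanged. We obtain $\langle y-y',Q(y)-Q(y')\rangle\ge K\|Q(y)-Q(y')\|^2$, so $Q$ is $(1/K)$-Lipschitz. ∎
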